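\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark*}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\EE}{\mathbb E}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}[1]{{\overline{#1}}}
\newcommand{\state}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\pa}{pa}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the\\Quantum Multiparty Packing Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum multiparty packing lemma of Ding, Gharibyan, Hayden, and Walter bounds the error of
decoding a random classical codebook, generated by a Bayesian network, from a finite-dimensional
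quantum system. Its proof rests on Sen's method of tilting subspaces in an enlarged Hilbert space,
as does Wilde's recent simplified treatment of simultaneous decoding. We prove the lemma without
tilting. The decoder is the quadratically weighted measurement of the unmodified output states, and
its analysis needs only a trace identity, the Cauchy--Schwarz inequality, and the contractivity of
pinching. The bound improves as well. For $k$ classical encoding systems and testing error $\eps$,
the additive term $2^{2^{\Theta(k)}}\eps^{1/3}$ of the original lemma becomes $8\cdot10^k\eps$, and
its factor $4$ becomes $2$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{packing lemma} says how many codewords a receiver can tell apart~\cite{EGK}. In a network,
codewords have several components, and two messages $i$ and $j$ may be encoded using some of the same
components. The set $S(i,j)$ of components that they do not share is their \emph{error pattern}.
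Each pattern calls for its own statistical test. When the output is classical, the tests are easy to
combine.

\begin{lem}[Classical packing bound]\label{lem:classical}
Suppose that each of finitely many messages $j$ produces an output with distribution $p_j$. Let
$\mathcal A_{i,S}$ be a set of outputs for each message $i$ and pattern $S$. Then there is a decoder
whose error probability on each message $j$ is at most
\[
  \sum_S \bigl(1-p_j(\mathcal A_{j,S})\bigr)+\sum_{i\neq j}p_j(\mathcal A_{i,S(i,j)}).
\]
\end{lem}

Indeed, the decoder may return any $i$ for which the output lies in $\bigcap_S\mathcal A_{i,S}$. Note
that the true message pays for false rejection once per pattern, however many competitors it has.

For quantum outputs and a single pattern, the corresponding statement is the
Holevo--Schumacher--Westmoreland theorem~\cite{Holevo98,SW}, in the one-shot form due to Hayashi and
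Nagaoka~\cite{HN}. With several patterns the tests need not commute, and there is no evident way to
intersect them. This is the \emph{simultaneous decoding} problem~\cite{FHSSW}. Sen~\cite{Sen} solved
it with a joint typicality lemma, proved by tilting subspaces inside a larger Hilbert space and
smoothing with auxiliary randomness. Ding, Gharibyan, Hayden, and Walter~\cite{DGHW} deduced from it
their quantum multiparty packing lemma, which covers every random codebook generated by a multiplex
Bayesian network.

In this paper we prove that lemma, for the same codebooks and finite-dimensional outputs, without
combining the tests at all. We bound the decoding error by an expression that is \emph{linear} in the
off-diagonal blocks $\sqrt{\rho_i}\sqrt{\rho_j}$ of the Gram matrix of the output states. Each block
can then be split by the one test that suits it, and no two tests ever meet. The only fact needed
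about error patterns is that discarding the blocks of a matrix that lie outside a pattern $S$
increases the operator norm by a factor of at most $2^{|S|}$. The outcome is a quantum version of
Lemma~\ref{lem:classical} (Lemma~\ref{lem:fixed}), whose proof takes less than a page. Averaging it
over the codebook gives the packing lemma.

The closest earlier work, and the simplest treatment of simultaneous decoding that we know, is that
of Wilde~\cite{Wilde}. He also proves a bound for a fixed family of states, with one test for each
message and pattern, and averages afterwards; Lemma~\ref{lem:fixed} has the same format. His argument
removes Sen's smoothing but keeps the tilting. It attaches weak auxiliary message labels to the
states, merges the tests into projectors by estimating a sum of tilted subspaces, applies Cheng's
trace inequality~\cite{Cheng} to the pretty good measurement of the labeled states, and finally
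removes the labels at the cost of a perturbation term. None of these steps occurs here, and there is
no tilting parameter to tune. We also do not use the Hayashi--Nagaoka inequality or any other
union bound for measurements.

Several of our ingredients are known. The quadratically weighted measurement goes back to
Holevo~\cite{Holevo78} for pure states and appears for mixed states in~\cite{JRF,Tyson}; our first
estimate~\eqref{eq:y} is the upper half of Tyson's generalized Holevo--Curlander
bound~\cite{Tyson}. Gram matrices have long been used to bound discrimination
errors~\cite{HJSWW,BK,AM}, recently by Lee and Lami~\cite{LL} to compare with a sum of pairwise
errors. (Such a sum charges for false rejection once per competitor, which is too much for our
purpose.) The operator $K$ below is the Fuchs--Caves operator~\cite{FC} for the Gram matrix and its
block diagonal, and the identity~\eqref{eq:identity} is in the spirit of the Powers--St{\o}rmer
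inequality~\cite{PS}. The product formula~\eqref{eq:pinch} parallels the mean-zero and telescoping
decompositions used for multipartite convex splitting and decoupling~\cite{CGB,CW}. What we
contribute is the use of~\eqref{eq:identity} and~\eqref{eq:pinch} together to handle all error
patterns at once.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:packing} describes the codebooks and
states the one-shot and asymptotic packing lemmas, and Section~\ref{sec:proof} proves them.
Section~\ref{sec:conclusions} concludes. The appendix treats the more abstract codebooks
of~\cite[Lemma~12]{DGHW}.

\section{Preliminaries}\label{sec:prelim}

Throughout, alphabets and message sets are finite, Hilbert spaces are finite-dimensional, and
logarithms are to base~$2$.

\smallskip\noindent\textbf{Norms and tests:}
We write $\norm{\cdot}_2$ for the Hilbert--Schmidt norm and $\norm{\cdot}_\infty$ for the operator
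norm, so that $\norm{LL'}_2\le\norm{L}_2\norm{L'}_\infty$. A \emph{pinching}
$L\mapsto\sum_aE_aLE_a$, where the $E_a$ are mutually orthogonal projectors, does not increase the
operator norm. A \emph{test} is an operator $0\le\Pi\le I$. Since $\Pi^2\le\Pi$, every $\rho\ge0$
satisfies
\begin{equation}\label{eq:test}
  \norm{\Pi\sqrt\rho}_2^2=\norm{\sqrt\rho\,\Pi}_2^2\le\tr[\Pi\rho].
\end{equation}

\noindent\textbf{Hypothesis-testing relative entropy:}
For states $\rho,\sigma$ and $\eps\in(0,1)$,
\[
  2^{-D_H^\eps(\rho\Vert\sigma)}\equiv\min\{\tr[\Pi\sigma]:0\le\Pi\le I,\ \tr[\Pi\rho]\ge1-\eps\}.
\]
The quantum Stein's lemma~\cite{HP,ON} states that
$\frac1nD_H^\eps(\rho^{\ot n}\Vert\sigma^{\ot n})$ converges to the relative entropy
$D(\rho\Vert\sigma)$ for every $\eps\in(0,1)$. We need it only for the asymptotic statement.

\smallskip\noindent\textbf{Conditional density operators:}
Let $X=(X_v)_{v\in V}$ have distribution $p_X$, and let $\rho_B^{(x)}$ be states of a system $B$. For
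$S\subseteq V$ and $\ol S\equiv V\setminus S$, put
\begin{equation}\label{eq:states}
  \rho_{XB}\equiv\sum_xp_X(x)\state{x}\ot\rho_B^{(x)},\qquad
  \sigma_S\equiv\sum_xp_X(x)\state{x}\ot\sum_{x'_S}p_{X_S|X_{\ol S}}(x'_S|x_{\ol S})\,
  \rho_B^{(x'_S,x_{\ol S})}.
\end{equation}
The state $\sigma_S$ is called $\rho_{XB}^{(\{X_S,B\})}$ in~\cite{DGHW}. We have
$\sigma_\emptyset=\rho_{XB}$ and $D(\rho_{XB}\Vert\sigma_S)=I(X_S;B|X_{\ol S})_\rho$. Given $\eps$, we
fix an optimal test $\Pi_S$ for $D_H^\eps(\rho_{XB}\Vert\sigma_S)$. Its diagonal blocks
$\Pi_S^{(x)}\equiv\bra x\Pi_S\ket x$ are tests on $B$.

\smallskip\noindent\textbf{Quadratically weighted measurement:}
Given operators $\rho_i\ge0$ indexed by a finite set $\cI$, define the POVM
\begin{equation}\label{eq:decoder}
  Q_i\equiv W^{-1}\rho_i^2W^{-1}+\frac{I-P}{|\cI|},\qquad
  W\equiv\Bigl(\sum_{i\in\cI}\rho_i^2\Bigr)^{1/2}.
\end{equation}
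Here $P$ projects onto the support of $W$, on which the inverse is taken. Since $W^2\ge\rho_j^2$, we
have $P\rho_j=\rho_j$, and therefore
\begin{equation}\label{eq:transition}
  \tr[Q_i\rho_j]=\norm{\rho_iW^{-1}\sqrt{\rho_j}}_2^2 .
\end{equation}

\section{Quantum Multiparty Packing Lemma}\label{sec:packing}

We recall the setting of~\cite{DGHW}. A \emph{multiplex Bayesian network} consists of
\begin{enumerate}
\item a finite directed acyclic graph $G=(V,E)$ and a distribution
  $p_X(x)=\prod_{v\in V}p_v(x_v|x_{\pa(v)})$, where $\pa(v)$ is the set of parents of $v$;
\item message sets $M_t$, indexed by a finite set $J$;
\item subsets $\ind(v)\subseteq J$ with $\ind(u)\subseteq\ind(v)$ whenever $u\in\pa(v)$.
\end{enumerate}
For $J'\subseteq J$ we write $M_{J'}\equiv\prod_{t\in J'}M_t$, which is a singleton if $J'$ is empty,
and $m_{J'}$ for the restriction of a message $m$ to $J'$.

The codebook has one entry $x_v(a)$ for each $v\in V$ and $a\in M_{\ind(v)}$, and the codeword of $m$
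has components $x_v(m)\equiv x_v(m_{\ind(v)})$. The entries are drawn in a topological order of the
vertices. Each $x_v(a)$ is sampled afresh from $p_v(\,\cdot\,|x_{\pa(v)}(a))$, where
$x_{\pa(v)}(a)$ lists the parent entries $x_u(a_{\ind(u)})$, $u\in\pa(v)$.

A receiver is specified by three things. The first is an \emph{ancestral subgraph} $H$, induced by a
set $V_H\subseteq V$ that contains the parents of its members. The entries with $v\in V_H$ form a
codebook $C_H$, whose codewords $x_H(m)$ are indexed by $m\in M_{J_H}$ with
$J_H\equiv\bigcup_{v\in V_H}\ind(v)$. Its distribution is
\begin{equation}\label{eq:law}
  \Pr(C_H=\xi)=\prod_{v\in V_H}\ \prod_{a\in M_{\ind(v)}}p_v\bigl(\xi_v(a)\big|\xi_{\pa(v)}(a)\bigr).
\end{equation}
The second is a family of output states $\rho_B^{(x_H)}$. These define $\rho_{X_HB}$ and $\sigma_S$
for $S\subseteq V_H$ through~\eqref{eq:states}, with complements taken in $V_H$. The third is the set
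$D\subseteq J_H$ of message indices to be decoded; the part $m_{\ol D}$, where
$\ol D\equiv J_H\setminus D$, is given to the receiver. For $T\subseteq D$, let
\[
  S_T\equiv\{v\in V_H:\ind(v)\cap T\neq\emptyset\},\qquad N_T\equiv\prod_{t\in T}(|M_t|-1).
\]

\begin{lem}[One-shot quantum multiparty packing lemma]\label{lem:packing}
Consider a multiplex Bayesian network, an ancestral subgraph $H$ with $k$ vertices, states
$\rho_B^{(x_H)}$, and a set $D\subseteq J_H$. For each $m_{\ol D}$, let
$\{Q_B^{(m_D|m_{\ol D})}\}_{m_D\in M_D}$ be the quadratically weighted measurement of the states
$\{\rho_B^{(x_H(m_D,m_{\ol D}))}\}_{m_D\in M_D}$. Then, for every $\eps\in(0,1)$ and every message
$(m_D,m_{\ol D})$,
\begin{equation}\label{eq:packing}
  \EE_{C_H}\tr\Bigl[\bigl(I-Q_B^{(m_D|m_{\ol D})}\bigr)\rho_B^{(x_H(m_D,m_{\ol D}))}\Bigr]
  \le8\cdot10^k\eps+2\sum_{\emptyset\neq T\subseteq D}N_T\,
  2^{-D_H^\eps(\rho_{X_HB}\Vert\sigma_{S_T})}.
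\end{equation}
\end{lem}

\begin{remark*}
Lemma~2 of~\cite{DGHW} asserts that some POVM satisfies~\eqref{eq:packing} with $4$ in place of $2$,
with $\prod_{t\in T}|M_t|=2^{\sum_{t\in T}R_t}$ in place of $N_T$, and with
\[
  f(k,\eps)=\bigl(1+6\cdot2^{(k+1)/2}+4\cdot2^{2^{k+5}+k^2+2k}\bigr)\eps^{1/3}
\]
in place of $8\cdot10^k\eps$. Each replacement weakens the bound, so Lemma~\ref{lem:packing} contains
that result in full. Moreover, our decoder is explicit and does not depend on $\eps$.
\end{remark*}

At blocklength $n$, one draws $n$ independent codebooks and receives the tensor product of the $n$
output states. The message sets may depend on $n$, and the rates are
$R_t\equiv\frac1n\log|M_t|$.

\begin{lem}[Asymptotic quantum multiparty packing lemma]\label{lem:asymptotic}
In the setting of Lemma~\ref{lem:packing}, there is a sequence $\delta(n)\to0$, depending only on
$\rho_{X_HB}$, such that the expected error of the quadratically weighted measurement at blocklength
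$n$ tends to zero, uniformly in the message, provided that
\[
  \sum_{t\in T}R_t<I(X_{S_T};B|X_{\ol{S_T}})_\rho-\delta(n)
  \qquad\text{for all }\emptyset\neq T\subseteq D.
\]
\end{lem}

\begin{example*}
For the two-sender multiple access channel with a time-sharing variable, take the graph
$X_1\leftarrow U\to X_2$ with $\ind(U)=\emptyset$ and $\ind(X_t)=\{t\}$, and let $H=G$ and
$D=\{1,2\}$. Then $k=3$ and $S_T=\{X_t:t\in T\}$. If
$\sum_{t\in T}\log|M_t|\le D_H^\eps(\rho_{UX_1X_2B}\Vert\sigma_{S_T})-\log\frac1\eps$ for the three
nonempty sets $T$, the expected error is at most $8006\,\eps$.
\end{example*}

\section{Proof of the Quantum Multiparty Packing Lemma}\label{sec:proof}

Both lemmas follow from a statement in which nothing is random.

\begin{lem}[Packing bound for a fixed codebook]\label{lem:fixed}
Let $\cI$ be a finite set of tuples $i=(i_v)_{v\in V}$, where $|V|=k$, and put
$S(i,j)\equiv\{v\in V:i_v\neq j_v\}$. Let $\{\rho_i\}_{i\in\cI}$ be positive semidefinite operators on
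$B$, of any trace, with quadratically weighted measurement $\{Q_i\}_{i\in\cI}$. For arbitrary tests
$\Pi_{i,S}$, indexed by $i\in\cI$ and $\emptyset\neq S\subseteq V$, put
\[
  \alpha_S\equiv\sum_i\tr[(I-\Pi_{i,S})\rho_i],\qquad
  \alpha\equiv\sum_{S\neq\emptyset}\alpha_S,\qquad
  \beta\equiv\sum_{i\neq j}\tr[\Pi_{i,S(i,j)}\rho_j].
\]
Then
\[
  \sum_j\tr[(I-Q_j)\rho_j]\le8\cdot5^k\alpha+2\beta.
\]
\end{lem}

We first carry out the random coding argument, which is routine, and then prove
Lemma~\ref{lem:fixed}.

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
Fix $m_{\ol D}$, and identify each message $m=(m_D,m_{\ol D})$ with the tuple
$(m_{\ind(v)})_{v\in V_H}$. Distinct messages give distinct tuples because $D\subseteq J_H$. For each
$m$ and $T\subseteq D$, exactly $N_T$ messages $m'$ differ from $m$ precisely at the indices in $T$,
and these have $S(m,m')=S_T$.

Consider two messages $m,m'$ and let $S=S(m,m')$. Their codewords use the same entries on $\ol S$
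and different entries on $S$. Summing~\eqref{eq:law} over all other entries, in reverse order of
generation, gives
\[
  \Pr\bigl(x_H(m)=x,\ x_H(m')=x'\bigr)=p_{X_H}(x)\prod_{v\in S}p_v(x'_v|x'_{\pa(v)})
  \qquad\text{if }x_{\ol S}=x'_{\ol S},
\]
and zero otherwise. By the condition on $\ind$, the set $\ol S$ contains the parents of its members,
so the product equals $p_{X_S|X_{\ol S}}(x'_S|x_{\ol S})$. Thus
\begin{equation}\label{eq:pair}
  \EE\bigl[\state{x_H(m)}\ot\rho_B^{(x_H(m'))}\bigr]=\sigma_{S(m,m')},
\end{equation}
which is $\rho_{X_HB}$ when $m=m'$.

Apply Lemma~\ref{lem:fixed} to $\rho_m=\rho_B^{(x_H(m))}$ and $\Pi_{m,S}=\Pi_S^{(x_H(m))}$.
By~\eqref{eq:pair} and the choice of $\Pi_S$,
\[
  \EE\,\alpha\le|M_D|\,2^k\eps,\qquad
  \EE\,\beta=|M_D|\sum_{\emptyset\neq T\subseteq D}N_T\,2^{-D_H^\eps(\rho_{X_HB}\Vert\sigma_{S_T})}.
\]
This proves~\eqref{eq:packing} on average over $m_D$. Finally, permuting the elements of each $M_t$,
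$t\in D$, preserves the distribution~\eqref{eq:law}, and it permutes the states and the
operators~\eqref{eq:decoder} in the same way. These permutations act transitively on $M_D$, so the
expected error is the same for every $m_D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:asymptotic}]
The $n$ codebooks together form the codebook of the network with conditional distributions
$p_v^{\ot n}$, for which the states~\eqref{eq:states} are $\rho_{X_HB}^{\ot n}$ and
$\sigma_S^{\ot n}$. By Stein's lemma and a diagonal argument, there are positive sequences
$\eps_n,\eta_n\to0$ with
$D_H^{\eps_n}(\rho_{X_HB}^{\ot n}\Vert\sigma_S^{\ot n})\ge n\bigl(I(X_S;B|X_{\ol S})_\rho-\eta_n\bigr)$
for all $S\subseteq V_H$. With $\delta(n)\equiv\eta_n+n^{-1/2}$, the right-hand side
of~\eqref{eq:packing} is at most $8\cdot10^k\eps_n+2^{|D|+1-\sqrt n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
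We use block matrices whose rows and columns are indexed by $\cI$ and whose blocks are operators
on~$B$.

\smallskip\noindent\emph{Step 1: a linear expression that bounds the error.}
Let $A$ be the block row and $\Delta$ the block diagonal matrix with entries $\sqrt{\rho_i}$. Then
$A\Delta^2A^\dagger=W^2$ and $PA=A$. Hence the operator $K\equiv A^\dagger W^{-1}A\ge0$ satisfies
\begin{equation}\label{eq:gram}
  K\Delta^2K=A^\dagger A.
\end{equation}
Put $y\equiv\norm{\Delta(K-I)}_2$. For $i\neq j$, the $(i,j)$ block of $\Delta(K-I)$ is
$\rho_iW^{-1}\sqrt{\rho_j}$, so~\eqref{eq:transition} gives
\begin{equation}\label{eq:y}
  \sum_j\tr[(I-Q_j)\rho_j]=\sum_{i\neq j}\tr[Q_i\rho_j]\le y^2.
\end{equation}
Now let $Z\equiv(K-I)(K+I)^{-1}$. Since $K\ge0$, the operator $Z$ is Hermitian and
\begin{equation}\label{eq:Z}
  \norm{Z}_\infty\le1,\qquad\norm{Z\Delta}_2=\norm{\Delta Z}_2\le y.
\end{equation}
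Using $(K-I)^2=KZK-Z$ and then~\eqref{eq:gram}, we obtain
\begin{equation}\label{eq:identity}
  y^2=\tr[\Delta^2(KZK-Z)]=\tr[Z(A^\dagger A-\Delta^2)]
  =\sum_{i\neq j}\tr\bigl[Z_{ji}\sqrt{\rho_i}\sqrt{\rho_j}\bigr].
\end{equation}

\noindent\emph{Step 2: restriction to one pattern.}
Let $Z^S$ be obtained from $Z$ by keeping the blocks $(i,j)$ with $S(i,j)=S$ and setting the others to
zero. Keeping the blocks with $i_v=j_v$ is a pinching $\mathcal P_v$, so
\begin{equation}\label{eq:pinch}
  Z^S=\Bigl(\prod_{v\in S}(\mathrm{id}-\mathcal P_v)\prod_{v\notin S}\mathcal P_v\Bigr)(Z),
  \qquad\text{and hence}\qquad\norm{Z^S}_\infty\le2^{|S|}.
\end{equation}
Also $\norm{\Delta Z^S}_2\le\norm{\Delta Z}_2\le y$, because $\Delta Z^S$ is $\Delta Z$ with some blocks
set to zero. By~\eqref{eq:gram},
\begin{equation}\label{eq:AZ}
  \norm{AZ^S}_2=\norm{\Delta KZ^S}_2
  \le\norm{\Delta Z^S}_2+\norm{\Delta(K-I)}_2\norm{Z^S}_\infty\le2^{|S|+1}y.
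\end{equation}

\noindent\emph{Step 3: inserting the tests.}
In the $(i,j)$ term of~\eqref{eq:identity}, insert $I=\Pi_{i,S(i,j)}+(I-\Pi_{i,S(i,j)})$ between the two
square roots, and group the second parts by pattern. Since $(Z\Delta)_{ji}=Z_{ji}\sqrt{\rho_i}$ and
$(AZ^S)_i=\sum_{j:S(i,j)=S}\sqrt{\rho_j}\,Z_{ji}$, this gives
\[
  y^2=\sum_{i\neq j}\tr\bigl[(Z\Delta)_{ji}\cdot\Pi_{i,S(i,j)}\sqrt{\rho_j}\bigr]
  +\sum_{S\neq\emptyset}\sum_i\tr\bigl[(AZ^S)_i\cdot\sqrt{\rho_i}\,(I-\Pi_{i,S})\bigr].
\]
Apply the Cauchy--Schwarz inequality and~\eqref{eq:test} to the sum over $i\neq j$ and to each sum over
$i$. Together with~\eqref{eq:Z} and~\eqref{eq:AZ}, we find
\[
  y^2\le\norm{Z\Delta}_2\sqrt\beta+\sum_{S\neq\emptyset}\norm{AZ^S}_2\sqrt{\alpha_S}
  \le y\Bigl(\sqrt\beta+2\sum_{S\neq\emptyset}2^{|S|}\sqrt{\alpha_S}\Bigr)
  \le y\bigl(\sqrt\beta+2\sqrt{5^k\alpha}\bigr),
\]
where the last step is Cauchy--Schwarz with $\sum_{S\subseteq V}4^{|S|}=5^k$. Therefore
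$y^2\le(\sqrt\beta+2\sqrt{5^k\alpha})^2\le2\beta+8\cdot5^k\alpha$, and~\eqref{eq:y} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The multiparty packing lemma does not need a quantum substitute for the intersection of typical sets.
A standard measurement, built from the output states alone, obeys the classical bound of
Lemma~\ref{lem:classical} on average over the messages, up to a factor that depends only on the number
of encoding systems. The tests appear only in the analysis, one for each block of the Gram matrix.
Lemma~\ref{lem:packing} can replace the original wherever that is used as a black box, as in the relay
protocols of~\cite{DGHW}.

We have not reproved Sen's joint typicality lemma, which also covers several quantum systems and
unions of tests. It would be interesting to know whether the present method extends to those
settings. We also do not know whether the exponential dependence on $k$, which enters
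through~\eqref{eq:pinch}, can be avoided.

\appendix[General Random Codebooks]

In~\cite{DGHW}, the packing lemma is derived from a more abstract statement, Lemma~12 of that paper,
in which the codebook need not be symmetric. That statement also follows from Lemma~\ref{lem:fixed},
with the minimax theorem taking the place of symmetry. It has index set $\cI_1\times\cI_2$, with the
first index known to the receiver, and is obtained by applying the next lemma once for each value of
that index. The additive term below is again smaller than $f(k,\eps)$.

\begin{lem}\label{lem:general}
Let $X=X_1\dots X_k$, with $\rho_{XB}$ and $\sigma_S$ as in~\eqref{eq:states}, and let
$\eps\in(0,1)$. Let $\{x(i)\}_{i\in\cI}$ be finitely many random codewords, each with distribution
$p_X$. Suppose that for all $i\neq j$ there is a set $T=\Psi(j,i)\subseteq\{1,\dots,k\}$ such that
$x_{\ol T}(i)=x_{\ol T}(j)$ almost surely, and $x_T(i)$ and $x_T(j)$ are conditionally independent
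given $x_{\ol T}(j)$. Then there is a POVM $\{Q_j\}_{j\in\cI}$, depending on the codewords, such that
for every $j$,
\[
  \EE\tr\bigl[(I-Q_j)\rho_B^{(x(j))}\bigr]
  \le8\cdot10^{k+1}\eps+2\sum_{i\neq j}2^{-D_H^\eps(\rho_{XB}\Vert\sigma_{\Psi(j,i)})}.
\]
\end{lem}

\begin{proof}
Identify $i$ with the nonrandom tuple $(i_0,\dots,i_k)$, where $i_0=i$ and, for $v\ge1$, $i_v$ is the
class of the random variable $x_v(i)$ under almost sure equality. For
$\emptyset\neq S\subseteq\{0,\dots,k\}$, write $S'=S\setminus\{0\}$ and let
$\Pi_{i,S}=\Pi_{S'}^{(x(i))}$. Put $\rho_j=\rho_B^{(x(j))}$ and
\[
  b_j\equiv8\cdot5^{k+1}\sum_{S\neq\emptyset}\tr[(I-\Pi_{j,S})\rho_j]
  +2\sum_{i\neq j}\tr[\Pi_{i,S(i,j)}\rho_j].
\]
Fix a realization of the codewords. For each distribution $q$ on $\cI$, Lemma~\ref{lem:fixed} applied
to the operators $q_j\rho_j$ gives a POVM with $\sum_jq_j(\tr[(I-Q_j)\rho_j]-b_j)\le0$. The left-hand
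side is continuous and affine in $q$ and in the POVM separately, and both range over compact convex
sets. By the minimax theorem~\cite{Sion}, the minimum over POVMs and the maximum over $q$ can be
exchanged. Hence a single POVM satisfies $\tr[(I-Q_j)\rho_j]\le b_j$ for all $j$.

It remains to bound $\EE\,b_j$. Its first term is at most $8\cdot10^{k+1}\eps$. For $i\neq j$, let
$S=S(i,j)$ and $T=\Psi(j,i)$. The hypotheses give $S'\subseteq T$ and
$\EE[\state{x(i)}\ot\rho_j]=\sigma_T$. If $v\in T\setminus S'$, then $x_v(j)=x_v(i)$ is conditionally
independent of itself given $x_{\ol T}(j)$, so it is almost surely a function of $x_{\ol T}(j)$.
Conditioning on $X_{\ol{S'}}$ is thus the same as conditioning on $X_{\ol T}$, and
$\sigma_{S'}=\sigma_T$. Therefore
$\EE\tr[\Pi_{i,S}\rho_j]=\tr[\Pi_{S'}\sigma_{S'}]=2^{-D_H^\eps(\rho_{XB}\Vert\sigma_T)}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{EGK} A.~El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University
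  Press, 2011.
\bibitem{Holevo98} A.~S. Holevo, ``The capacity of the quantum channel with general signal states,''
  \emph{IEEE Trans. Inf. Theory} 44, 269 (1998).
\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum
  channels,'' \emph{Phys. Rev. A} 56, 131 (1997).
\bibitem{HN} M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum
  channels,'' \emph{IEEE Trans. Inf. Theory} 49, 1753 (2003).
\bibitem{FHSSW} O.~Fawzi, P.~Hayden, I.~Savov, P.~Sen, and M.~M. Wilde, ``Classical communication
  over a quantum interference channel,'' arXiv:1102.2624.
\bibitem{Sen} P.~Sen, ``Simultaneous decoding, unions, intersections and a one-shot quantum joint
  typicality lemma,'' arXiv:1806.07278.
\bibitem{DGHW} D.~Ding, H.~Gharibyan, P.~Hayden, and M.~Walter, ``A quantum multiparty packing lemma
  and the relay channel,'' arXiv:1809.10149.
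\bibitem{Wilde} M.~M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted
  states,'' arXiv:2610.15955.
\bibitem{Cheng} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical
  communication over quantum channels,'' \emph{PRX Quantum} 4, 040330 (2023).
\bibitem{Holevo78} A.~S. Holevo, ``On asymptotically optimal hypothesis testing in quantum
  statistics,'' \emph{Theory Probab. Appl.} 23, 411 (1978).
\bibitem{JRF} M.~Je\v{z}ek, J.~\v{R}eh\'a\v{c}ek, and J.~Fiur\'a\v{s}ek, ``Finding optimal strategies
  for minimum-error quantum-state discrimination,'' \emph{Phys. Rev. A} 65, 060301 (2002).
\bibitem{Tyson} J.~Tyson, ``Two-sided estimates of minimum-error distinguishability of mixed quantum
  states via generalized Holevo--Curlander bounds,'' arXiv:0907.2094.
\bibitem{HJSWW} P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters,
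  ``Classical information capacity of a quantum channel,'' \emph{Phys. Rev. A} 54, 1869 (1996).
\bibitem{BK} H.~Barnum and E.~Knill, ``Reversing quantum dynamics with near-optimal quantum and
  classical fidelity,'' \emph{J. Math. Phys.} 43, 2097 (2002).
\bibitem{AM} K.~M.~R. Audenaert and M.~Mosonyi, ``Upper bounds on the error probabilities and
  asymptotic error exponents in quantum multiple state discrimination,'' \emph{J. Math. Phys.} 55,
  102201 (2014).
\bibitem{LL} K.-Y. Lee and L.~Lami, ``Sharp pairwise reduction for quantum hypothesis testing,''
  arXiv:2609.28440.
\bibitem{FC} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication
  theory,'' \emph{Open Syst. Inf. Dyn.} 3, 345 (1995).
\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, ``Free states of the canonical anticommutation
  relations,'' \emph{Commun. Math. Phys.} 16, 1 (1970).
\bibitem{CGB} H.-C. Cheng, L.~Gao, and M.~Berta, ``Quantum broadcast channel simulation via
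  multipartite convex splitting,'' arXiv:2304.12056.
\bibitem{CW} P.~Colomer and A.~Winter, ``Decoupling by local random unitaries without simultaneous
  smoothing, and applications to multi-user quantum information tasks,'' arXiv:2304.12114.
\bibitem{HP} F.~Hiai and D.~Petz, ``The proper formula for relative entropy and its asymptotics in
  quantum probability,'' \emph{Commun. Math. Phys.} 143, 99 (1991).
\bibitem{ON} T.~Ogawa and H.~Nagaoka, ``Strong converse and Stein's lemma in quantum hypothesis
  testing,'' \emph{IEEE Trans. Inf. Theory} 46, 2428 (2000).
\bibitem{Sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.} 8, 171 (1958).
\end{thebibliography}

\end{document}
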